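# Entropy minimization and rank selection by modified multiplicative updates for nonnegative matrix factorization

Claude

*Autonomous unpublished manuscript*

**Abstract** Nonnegative matrix factorization (NMF) expresses a data matrix approximately as a sum of nonnegative rank-one components. Convergence of the multiplicative updates for NMF is usually secured by keeping every variable above a positive constant $\varepsilon$, and this lower bound is treated as a technical device. In this paper, we show that it can decide which factorization is computed, however small $\varepsilon$ is. For every data matrix, and for both the Euclidean distance and the I-divergence, the optimal solutions accumulate as $\varepsilon\to0$ only at those optimal solutions of the original problem that minimize an explicit functional. Among factorizations of the same product, this amounts to minimizing a Rényi entropy of order $1/2$. We then prove that, for sparse data and the I-divergence, the modified update can find the number of components by itself. Near any rigid exact factorization, it switches off all superfluous components in finitely many iterations. For noisy clustered data, we describe its limit points for every initial solution in a sublevel set independent of $\varepsilon$. Each of them either consists of exactly the true components or can be improved by a perturbation of size $O(\varepsilon)$, no matter how much the rank is overestimated.

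**Keywords** Nonnegative matrix factorization · Multiplicative update · Implicit regularization · Rényi entropy · Rank selection

## 1 Introduction

Nonnegative matrix factorization (NMF) [11,12] approximates a nonnegative matrix $V$ by a product $WH$ of nonnegative matrices with inner dimension $r$. The $r$ rank-one terms of the product are interpreted as parts, topics or clusters. The user is therefore interested in the terms themselves, and not only in the approximation error. However, the error does not determine them. In particular, if $r$ exceeds the number of parts in the data, there is a continuum of optimal solutions in which the parts are split or mixed.

The best known computational methods for NMF are the multiplicative updates of Lee and Seung [12]. Since these are not defined on the whole nonnegative orthant, Gillis and Glineur [6] replaced every updated value below a constant $\varepsilon>0$ with $\varepsilon$. Takahashi and Hibi [16] proved that the resulting sequences are bounded without any normalization, and that their limit points are stationary for the problem with lower bound $\varepsilon$. This modification has become a standard way of obtaining convergence guarantees [3,7,8,13,17].

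These guarantees concern a different problem from the one the user wants to solve. The usual justification is that the two objective values are close when $\varepsilon$ is small. This says nothing about the factors. Consider the I-divergence with

$$
V=\begin{pmatrix}1&0\\0&1\end{pmatrix},\qquad W=H^T=\begin{pmatrix}\sqrt\theta&\sqrt{1-\theta}&0\\0&0&1\end{pmatrix},\qquad 0<\theta<1,\ \theta\ne\tfrac12 . \tag{1}
$$

This is an exact factorization and a fixed point of the original update. Add $\varepsilon$ to all entries and run the modified update. We will see that, for every sufficiently small $\varepsilon$, one column of $W$ and the corresponding row of $H$ reach the lower bound after finitely many iterations and stay there. The modified update thus finds that two components suffice.

The objective of this paper is to identify the principle behind this behavior and to prove that it recovers the parts of the data. We obtain four results.

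1. Every limit point obeys an exact rule that restricts the supports of its components (Theorem 1).
2. The lower bound acts on the optimal solutions of the original problem as an entropy penalty (Theorem 2).
3. Near a rigid factorization of a sparse matrix, the update removes superfluous components exactly. For a class that includes the factorial image libraries described in Section 3.3, all optimal solutions consist of the true parts, however large $r$ is (Theorem 3).
4. For clustered data, all limit points can be described under the sole condition that the initial error is below a constant (Theorem 4).

The first two results hold for all data and both error functions. The last two concern the I-divergence. No change is made to the algorithm analyzed in [16].

Section 2 recalls the modified updates. Section 3 presents the theorems and compares them with earlier work. Section 4 contains the proofs of Theorems 2–4, and Section 5 discusses their limitations.

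## 2 Nonnegative matrix factorization and modified multiplicative updates

Let $V\in\mathbb R_+^{n\times m}$ have no zero row or column, and let $r$ be a positive integer. For $\varepsilon\ge0$, let $X_\varepsilon$ be the set of pairs $x=(W,H)\in\mathbb R^{n\times r}\times\mathbb R^{r\times m}$ whose entries are all at least $\varepsilon$. We consider the problem

$$
\text{minimize } f(x)=F(WH)\quad\text{subject to } x\in X_\varepsilon, \tag{$P_\varepsilon$}
$$

where $F$ is one of

$$
F_{\rm E}(Y)=\|V-Y\|^2,\qquad F_{\rm D}(Y)=\sum_{i,j}\Big\{V_{ij}\log\frac{V_{ij}}{Y_{ij}}-V_{ij}+Y_{ij}\Big\}.
$$

Here $\|\cdot\|$ is the Frobenius norm, and $\langle\cdot,\cdot\rangle$ will denote its inner product. A term of $F_{\rm D}$ with $V_{ij}=0$ equals $Y_{ij}$. The original NMF problem is $(P_0)$.

For $\varepsilon>0$, the modified multiplicative update first replaces $H_{aj}$ with

$$
\max\Big(H_{aj}\frac{(W^TV)_{aj}}{(W^TWH)_{aj}},\varepsilon\Big)
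\quad\text{or}\quad
\max\Big(H_{aj}\frac{\sum_iW_{ia}V_{ij}/(WH)_{ij}}{\sum_iW_{ia}},\varepsilon\Big) \tag{2}
$$

for $F_{\rm E}$ or $F_{\rm D}$, respectively. It then updates $W$ by the transposed formula, using the new $H$.

We write $w_a$ for the $a$-th column of $W$ and $h_a^T$ for the $a$-th row of $H$. The matrix $T_a=w_ah_a^T$ is the $a$-th *component*, and $T(x)=(T_1,\dots,T_r)$. A prime indicates that $\varepsilon$ has been subtracted from every entry. For example, $w_a'=w_a-\varepsilon\mathbf 1$, where $\mathbf 1$ is a vector of ones. A component is *idle* if $w_a'=0$ and $h_a'=0$, and *live* otherwise. We also put

$$
Y=WH,\qquad R=\nabla F(Y),\qquad p=R\mathbf 1,\qquad q=R^T\mathbf 1 .
$$

Thus $R=2(Y-V)$ for $F_{\rm E}$. For $F_{\rm D}$ we have $R_{ij}=1-V_{ij}/Y_{ij}$, with $R_{ij}=1$ whenever $V_{ij}=0$.

A point of $X_\varepsilon$ with finite objective value is *stationary* if, for all $a$,

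$$
Rh_a\ge0,\qquad R^Tw_a\ge0,\qquad (w_a')^TRh_a=0,\qquad w_a^TRh_a'=0. \tag{3}
$$

The set of stationary points is denoted by $S_\varepsilon$. We use the following known facts.

**Proposition 1** ([16, Theorems 1 and 3 and Section 4]) *Let $\varepsilon>0$. Both halves of the modified update are continuous on $X_\varepsilon$, do not increase $f$, and fix every point of $S_\varepsilon$. The sequence generated from any $x^0\in X_\varepsilon$ is bounded, and all its limit points belong to $S_\varepsilon$.*

The convention $r\le\min(n,m)$ of [16] is not used in the proofs given there, and we do not impose it.

## 3 Factorizations selected by the modified updates

### 3.1 Supports of the components

At a stationary point, $p^Tw_a=\|R^Tw_a\|_1$ and $q^Th_a=\|Rh_a\|_1$ are nonnegative. We define the *weight* of a component and the total weight by

$$
\mu_a=\sqrt{(p^Tw_a)(q^Th_a)}=\sqrt{p^TT_aq},\qquad \Gamma=\sum_{a=1}^r\mu_a .
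$$

Both depend only on $T(x)$.

**Theorem 1** *Let $\varepsilon>0$ and $x\in S_\varepsilon$. Then, for all $a$ and $b$,*

$$
\mu_a=p^Tw_a=q^Th_a,\qquad \langle R,Y\rangle=\varepsilon\Gamma, \tag{4}
$$

$$
\varepsilon(\mu_a-\mu_b)=w_b^TRh_a'-(w_b')^TRh_a . \tag{5}
$$

*If $\mu_a>\mu_b$, there are a row $i$ and a column $j$ such that $W_{ia}>W_{ib}=\varepsilon$ and $H_{aj}>H_{bj}=\varepsilon$.*

*Proof* We expand $w_b^TRh_a$ in two ways:

$$
w_b^TRh_a=(w_b')^TRh_a+\varepsilon q^Th_a=w_b^TRh_a'+\varepsilon p^Tw_b .
$$

For $b=a$, this and (3) give (4). For general $b$ we then obtain (5).

Let $\mu_a>\mu_b$. Since $(w_b')^TRh_a\ge0$, equation (5) gives $(R^Tw_b)^Th_a'>0$. Hence $(R^Tw_b)_j>0$ and $H_{aj}>\varepsilon$ for some $j$, and $H_{bj}=\varepsilon$ by (3). Exchanging $a$ and $b$ in (5) gives $(w_a')^TRh_b>0$, which yields $i$ in the same way. □

Thus two components of a limit point can exceed the lower bound on the same rows only if their weights are equal. This conclusion does not weaken as $\varepsilon$ decreases. It fails at $\varepsilon=0$, where a component can be split into two in any proportion.

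### 3.2 Entropy minimization

Let $f^*$ be the optimal value of $(P_0)$ and let $\mathcal M$ be the set of tuples $T(x)$ of its optimal solutions. Since $0\le T_a\le Y$, the set $\mathcal M$ is nonempty and compact. Let $\Gamma^*$ be the minimum of the continuous function $\Gamma$ on $\mathcal M$.

The sum $\sum_a\mu_a^2=p^TYq$ depends only on the product $Y$. If it is positive, the numbers $\theta_a=\mu_a^2/p^TYq$ form a probability distribution, and

$$
\Gamma^2=(p^TYq)\,e^{\mathcal H_{1/2}(\theta)},\qquad \mathcal H_{1/2}(\theta)=2\log\sum_a\sqrt{\theta_a}.
$$

Among the factorizations of a given optimal product, minimizing $\Gamma$ therefore means minimizing the Rényi entropy of order $1/2$.

**Theorem 2** *For either error function and all $V$ and $r$, the optimal value of $(P_\varepsilon)$ is*

$$
f^*+2\varepsilon\Gamma^*+o(\varepsilon)\qquad(\varepsilon\to0).
$$

*Moreover, there is a finite set $\mathcal G\subset\mathbb R$ with the following property. Suppose that $\varepsilon_l\downarrow0$, $x_l\in S_{\varepsilon_l}$ and*

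$$
f(x_l)\le f^*+2\varepsilon_l g+o(\varepsilon_l)
$$

*for a constant $g$. Then $\{T(x_l)\}$ is bounded, and each of its limit points $T$ satisfies $T\in\mathcal M$, $\Gamma(T)\le g$ and $\Gamma(T)\in\mathcal G$. In particular, optimal solutions of $(P_\varepsilon)$ accumulate only at minimizers of $\Gamma$ on $\mathcal M$.*

The proof is given in Section 4.1.

To apply the theorem to the update, take an optimal solution $\bar x$ of $(P_0)$ that is *balanced*, meaning that $p^Tw_a=q^Th_a$ for all $a$. Adding $\varepsilon$ to its entries gives an initial solution with objective value $f^*+2\varepsilon\Gamma(\bar x)+O(\varepsilon^2)$. By Proposition 1, the theorem applies to the resulting limit points with $g=\Gamma(\bar x)$.

Consequently, unless $\Gamma(\bar x)$ is one of finitely many values, the update lowers $\Gamma$ by an amount that does not vanish with $\varepsilon$. If $\mathcal G$ has no element in $(\Gamma^*,\Gamma(\bar x)]$, the update reaches $\Gamma^*+o(1)$.

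### 3.3 Rank selection

In this subsection $F=F_{\rm D}$, and the data are sparse in the following weak sense.

**Assumption 1** *Every row and every column of $V$ contains a zero.*

Let $\alpha_i$ be the number of zeros in row $i$ of $V$, and $\beta_j$ the number in column $j$. The *mass* of a nonnegative matrix $A$ is

$$
\omega(A)=\sum_{i,j}\alpha_iA_{ij}\beta_j .
$$

The mass of a submatrix is the corresponding partial sum. At an exact factorization, $p=\alpha$ and $q=\beta$, so that $\Gamma=\sum_a\sqrt{\omega(T_a)}$.

Let $V=T_1^*+\dots+T_K^*$, where the *parts* $T_a^*$ are nonnegative and have rank one. We call this decomposition

- *rigid* if there is a constant $C$ such that $\sum_{a\le K}\|T_a-T_a^*\|\le C\|\sum_{a\le K}T_a-V\|$ for all nonnegative rank-one matrices $T_a$ sufficiently close to $T_a^*$;
- *dominant* if the parts have pairwise disjoint supports, and every positive submatrix of $V$ not contained in the support of one part has mass less than $\min_a\omega(T_a^*)$.

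Dominant decompositions are rigid. So are those in which each part has a row and a column on which all other parts vanish, with arbitrary overlap elsewhere (Lemma 5).

For $r\ge K$, put $T_a^*=0$ for $a>K$, and define

$$
d(x)=\sum_{a=1}^r\|T_a-T_a^*\|,\qquad \Gamma^\circ=\sum_{a=1}^K\sqrt{\omega(T_a^*)} .
$$

**Theorem 3** *Let $V$ satisfy Assumption 1 and have a rigid decomposition into $K$ parts, and let $r\ge K$. There are $\rho,\gamma,\varepsilon_0>0$ such that the following hold for $0<\varepsilon<\varepsilon_0$.*

1. *Let $x^0\in X_\varepsilon$ satisfy $d(x^0)<\rho$ and $f(x^0)\le2\varepsilon(\Gamma^\circ+\gamma)$. In the sequence generated from $x^0$, components $K+1,\dots,r$ are idle from some iteration on. The value of $d$ at the limit points tends to zero as $\varepsilon\to0$, uniformly in $x^0$.*
2. *If the decomposition is dominant, every optimal solution of $(P_\varepsilon)$ has exactly $K$ live components. Up to order, they converge to the parts as $\varepsilon\to0$.*

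The proof is given in Section 4.2. The hypothesis of the first statement holds, for small $\varepsilon$, when $\varepsilon$ is added to any balanced exact factorization in a fixed neighborhood of $T^*$.

As an example of the second statement, consider a factorial image library of the kind studied by Donoho and Stodden [4]. A figure has $P$ limbs, each with $Q\ge3$ positions. The $PQ$ positions partition the pixels into sets of equal size $s$, and the columns of $V$ are the $Q^P$ binary images.

Here $\alpha$ and $\beta$ are constant. A positive submatrix that involves $t\ge2$ positions has at most $tsQ^{P-t}<sQ^{P-1}$ entries, so the decomposition into positions is dominant. For every $r\ge PQ$ and small $\varepsilon$, the optimal solutions of $(P_\varepsilon)$ therefore consist of exactly these parts, up to an error that vanishes with $\varepsilon$. In contrast, when $r\ge Q^P$, merely storing every image is optimal for $(P_0)$.

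The next theorem does not require the initial solution to be close to the true one. It concerns perturbations of a matrix of the following form.

**Assumption 2** *The matrix $V^\circ=\sum_{\ell=1}^Ku_\ell v_\ell^T$ has no zero row and satisfies Assumption 1. The vectors $u_\ell,v_\ell$ are nonnegative and nonzero, and:*

1. *The supports $J_\ell$ of the vectors $v_\ell$ partition the columns.*
2. *For each $\ell$, the set $I_\ell$ of* private *rows, on which only $u_\ell$ is positive, is nonempty.*
3. *We have $\sigma<\pi$. Here $\pi$ is the least mass of a submatrix $I_\ell\times J_\ell$ of $V^\circ$, and $\sigma$ is the largest mass of a positive submatrix without private rows ($\sigma=0$ if there is none).*

In the language of text data, each document has one topic, and topics may share words provided that their private words carry more mass. This is close to the corpus model of [14]. Put $\omega_\ell=\omega(u_\ell v_\ell^T)$.

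**Theorem 4** *Let $V^\circ$ satisfy Assumption 2 and let $r\ge K$. There are $\eta,\varepsilon_0,c,C>0$ with the following property. Let $0<\varepsilon<\varepsilon_0$, and let the data satisfy $|V_{ij}-V^\circ_{ij}|\le\varepsilon V^\circ_{ij}$ for all $i,j$. Let $x$ be a limit point of the sequence generated from any $x^0\in X_\varepsilon$ with $f(x^0)\le\eta$. Then:*

1. *$WH=V^\circ+O(\varepsilon)$. Every component either has weight at least $c$ or is idle from some iteration on.*
2. *One of the following holds.*
   - *(a) There are exactly $K$ live components, and they equal $u_\ell v_\ell^T+O(\varepsilon)$, $\ell=1,\dots,K$.*
   - *(b) The weights of two live components differ by $O(\varepsilon)$. For every $t\in[C\varepsilon,1]$, some point of $X_\varepsilon$ within distance $Ct$ of $x$ has objective value at most $f(x)-c\varepsilon t^2$.*
3. *If $(r-K)\sigma<\pi$, the live components form $K$ groups whose sums are $u_\ell v_\ell^T+O(\varepsilon)$. If group $\ell$ has $N_\ell$ members, each has mass $\omega_\ell/N_\ell+O(\varepsilon)$, and*

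$$
f(x)\ge2\varepsilon\sum_{\ell=1}^K\sqrt{N_\ell\,\omega_\ell}-O(\varepsilon^2). \tag{6}
$$

*All constants depend only on $V^\circ$ and $r$.*

The proof is given in Section 4.3. It applies equally to the transposed model, in which nonoverlapping parts are mixed in the columns.

Every stationary point is the limit of a constant sequence, so the theorem describes all stationary points below the level $\eta$. Only those of type (a) can be locally optimal on a scale larger than $\varepsilon$. In particular, all optimal solutions are of type (a). An admissible initial solution requires no knowledge of $K$: one may take $r=m$ and add $\varepsilon$ to the factors of $V=VI$.

Under the condition of the third statement, type (b) is excluded for small $\varepsilon$ whenever

$$
f(x^0)\le2\varepsilon\Big(\sum_\ell\sqrt{\omega_\ell}+\gamma\Big)\quad\text{with a constant }\gamma<(\sqrt2-1)\min_\ell\sqrt{\omega_\ell},
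$$

because (6) then forces $N_\ell=1$ for all $\ell$. This proves the claim about (1), where $\sigma=0$ and $\sqrt\theta+\sqrt{1-\theta}<\sqrt2$.

### 3.4 Related works

The convergence theorem of Takahashi and Hibi [16] has been extended to other error functions [17] and to tensor models [8,13]. These results establish stationarity for a fixed $\varepsilon$. Zhao and Tan [19] pointed out that the positivity constraints change the problem. Gillis [5] and Hien and Gillis [7] gave $O(\varepsilon)$ estimates for the change in the objective value. To our knowledge, it has not previously been determined which factorizations the lower bound selects.

The closest mechanism appears in the work of Cohen and Leplat [3]. They showed that explicit penalties on the factors combine with scale invariance into a penalty on whole components that can reduce the rank. The step from a sum of two linear terms to a square root in Theorem 2 is the same balancing argument. Tan and Févotte [18] prune components by means of a prior. In our setting no penalty or prior is present, and the weights arise from the Lagrange multipliers of the nonnegativity constraints.

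The expansion of the optimal value in Theorem 2 follows the pattern of classical sensitivity analysis [2], although here the optimal factors need not stay bounded. Selecting solutions by vanishing lower bounds is also the idea of Selten's perfect equilibria [15]. Decompositions of minimum Shannon entropy were studied by Kumar, Li and El Gamal [10].

Our notion of rigidity is modeled on that of Krone and Kubjas [9]. Identifiability results such as [4,9] assume the correct inner dimension, whereas Theorems 3 and 4 hold for every $r\ge K$.

## 4 Proofs of Theorems 2, 3 and 4

Throughout this section $\varepsilon$ is sufficiently small. The positive constants $c$ and $C$, and those in $O(\cdot)$, are independent of $\varepsilon$ and $x$, and may change from line to line.

We use three standard facts about semialgebraic sets [1].

- **(S1)** Every point in the closure of a semialgebraic set is the limit of a semialgebraic curve in that set. Near its endpoint, such a curve has smooth and monotone coordinates.
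- **(S2)** The image of a semialgebraic map is semialgebraic. If it has nonempty interior, the map has a smooth right inverse on some nonempty open set.
- **(S3)** If a semialgebraic set $E\subset\mathbb R^2$ has empty interior, then $\overline E\setminus E$ is finite.

Since $R$ is a rational function of $x$ for both error functions, the set $\Sigma=\{(\varepsilon,x):\varepsilon>0,\ x\in S_\varepsilon\}$ is semialgebraic.

### 4.1 Proof of Theorem 2

The set $\{Y\ge0:F(Y)\le f^*+1\}$ is compact, and $F$ is smooth on a neighborhood of it. Hence, uniformly on this set,

$$
F(Y+\Delta)=F(Y)+\langle R,\Delta\rangle+O(\|\Delta\|^2) \tag{7}
$$

for small $\Delta$.

**Lemma 1** *For every $T\in\mathcal M$, the optimal value of $(P_\varepsilon)$ is at most $f^*+2\varepsilon\Gamma(T)+O(\varepsilon^{4/3})$. If $x\in S_\varepsilon$ and $f(x)\le f^*+1$, then*

$$
f(x)\ge f^*+2\varepsilon\Gamma(x)-O(\varepsilon^{4/3}).
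$$

*Proof* Write $T_a=w_ah_a^T$, with $w_a=0$ and $h_a=0$ if $T_a=0$. If $p^Tw_a$ and $q^Th_a$ are both positive, rescale the two vectors so that these numbers are equal. If exactly one is positive, multiply the corresponding vector by $\varepsilon^{1/3}$ and the other by $\varepsilon^{-1/3}$. In all cases $p^Tw_a+q^Th_a=2\mu_a+O(\varepsilon^{1/3})$.

Adding $\varepsilon$ to all entries changes the product by

$$
\Delta=\sum_a(\varepsilon w_a\mathbf 1^T+\varepsilon\mathbf 1h_a^T+\varepsilon^2\mathbf 1\mathbf 1^T)=O(\varepsilon^{2/3}).
$$

The first claim follows from (7).

For the second claim, let $\mathcal A$ be the set of $a$ such that all entries of $w_a$ and $h_a$ are at most $\varepsilon^{-1/3}$. If $a\notin\mathcal A$, one of the two vectors is $O(\varepsilon^{1/3})$, because $T_a\le Y$ is bounded. Then $\mu_a=O(\varepsilon^{1/3})$ by (4).

Replace $(w_a,h_a)$ with $(w_a',h_a')$ for $a\in\mathcal A$. The new point belongs to $X_0$, and the product changes by $O(\varepsilon^{2/3})$. By (4) and (7),

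$$
f^*\le f(x)-2\varepsilon\sum_{a\in\mathcal A}\mu_a+O(\varepsilon^{4/3})=f(x)-2\varepsilon\Gamma(x)+O(\varepsilon^{4/3}).\qquad\square
$$

**Lemma 2** *Along any smooth curve $(\varepsilon(s),x(s))$ in $\Sigma$,*

$$
\frac{d}{ds}f(x(s))=2\Gamma(x(s))\frac{d\varepsilon}{ds}. \tag{8}
$$

*Let $E=\{(\varepsilon,\Gamma(x)):(\varepsilon,x)\in\Sigma\}$. Then $\mathcal G=\{g:(0,g)\in\overline E\}$ is finite.*

*Proof* Suppose that the partial derivative of $f$ with respect to an entry is nonzero at $x(s_0)$. By continuity and (3), this entry equals $\varepsilon(s)$ for $s$ near $s_0$. Hence the left-hand side of (8) is $d\varepsilon/ds$ times the sum of all partial derivatives. This sum is $2\Gamma$ by (4).

Suppose that $E$ has nonempty interior. By (S2), there is a smooth family $x(\varepsilon,g)\in S_\varepsilon$ on an open rectangle with $\Gamma(x(\varepsilon,g))=g$. By (8), the function $v=f(x(\varepsilon,g))$ satisfies $\partial v/\partial g=0$ and $\partial v/\partial\varepsilon=2g$. This contradicts the equality of mixed partial derivatives. Thus $E$ has empty interior, and (S3) shows that $\mathcal G$ is finite. □

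Now let $x_l$ be as in Theorem 2. The tuples $T(x_l)$ are bounded, and any limit point $T$ belongs to $\mathcal M$ because $f(x_l)\to f^*$. Along the corresponding subsequence, $\Gamma(x_l)\to\Gamma(T)$. Lemma 1 gives $\Gamma(T)\le g$, and Lemma 2 gives $\Gamma(T)\in\mathcal G$.

Optimal solutions of $(P_\varepsilon)$ exist because its sublevel sets are compact, and they are stationary. By the first part of Lemma 1, they satisfy the hypothesis with $g=\Gamma^*$. Their total weights therefore tend to $\Gamma^*$. The two bounds of Lemma 1 then give the expansion of the optimal value. This proves Theorem 2.

### 4.2 Proof of Theorem 3

From now on $F=F_{\rm D}$ and Assumption 1 holds. For $x\in X_\varepsilon$, put

$$
z=\sum_{(i,j):V_{ij}=0}Y_{ij},\qquad \Omega=\sum_a\sqrt{\omega(T_a)} .
$$

The next two lemmas will also be used for Theorem 4.

**Lemma 3** *For all $x\in X_\varepsilon$,*

$$
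f(x)\ge z\ge\varepsilon\sum_a(\alpha^Tw_a+\beta^Th_a)-O(\varepsilon^2)\ge2\varepsilon\Omega-O(\varepsilon^2).
$$

*Proof* The first inequality holds because every term of $F_{\rm D}$ is nonnegative. For the second, sum $W_{ia}H_{aj}\ge\varepsilon W_{ia}+\varepsilon H_{aj}-\varepsilon^2$ over $a$ and over the zeros of $V$. The third follows from $\omega(T_a)=(\alpha^Tw_a)(\beta^Th_a)$ and the inequality of arithmetic and geometric means. □

**Lemma 4** *Consider a sequence generated by the modified update and an index $a$. Suppose that, at every limit point, $p>0$, $q>0$, and either component $a$ is idle or $\|h_a'\|\ge c$. If component $a$ is idle at one limit point, it is idle from some iteration on.*

*Proof* The limit points at which component $a$ is idle form a compact set $L$. At these points $R^Tw_a=\varepsilon q>0$ and $Rh_a=\varepsilon p>0$. The factor multiplying $H_{aj}$ in (2) is $1-(R^Tw_a)_j/\|w_a\|_1$, so it is less than one there. The same holds for $W_{ia}$. By Proposition 1, the update maps a neighborhood of $L$ to points whose component $a$ is idle.

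The sequence visits this neighborhood infinitely often. Moreover, every sufficiently late iterate is close to a limit point. If component $a$ of the iterate is idle, that limit point must belong to $L$. The claim follows by induction. □

**Lemma 5** *A decomposition is rigid if it is dominant, or if each part is nonzero on a row and on a column on which all other parts vanish. If it is dominant, then for every $r\ge K$ the tuple $T^*$ is, up to order, the unique minimizer of $\Gamma$ on $\mathcal M$.*

*Proof* Let $T_a=w_ah_a^T$, $a\le K$, have factors close to fixed factors of $T_a^*$. Put $\delta=\|\sum_aT_a-V\|$.

Suppose first that the decomposition is dominant, and let $I\times J$ be the support of $T_a^*$. For $i\notin I$, there is $j\in J$ with $V_{ij}=0$, since otherwise $(I\cup\{i\})\times J$ would violate dominance. Hence $W_{ia}H_{aj}\le\delta$, and so $W_{ia}=O(\delta)$. The same argument applies to columns. Thus each $T_a$ is $O(\delta)$ outside the support of $T_a^*$. Since these supports are disjoint, $T_a=T_a^*+O(\delta)$.

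In the second case, let $i_a$ and $j_a$ be the row and column belonging to part $a$. For $b\ne a$ we have $V_{i_bj_a}=V_{i_aj_b}=0$, so $H_{bj_a}$ and $W_{i_ab}$ are $O(\delta)$. Row $i_a$ and column $j_a$ of $T_a$ therefore agree with those of $T_a^*$ up to $O(\delta)$. A rank-one matrix is determined smoothly by a row and a column with positive common entry. Hence again $T_a=T_a^*+O(\delta)$.

For the last claim, define a linear functional by

$$
\varphi(A)=\sum_{a\le K}\frac{\omega(A\text{ restricted to the support of }T_a^*)}{\sqrt{\omega(T_a^*)}} .
$$

Then $\varphi(V)=\Gamma^\circ$. Let $A$ have rank one and satisfy $0\le A\le V$. If its support lies in that of some $T_a^*$, then $A\le T_a^*$. In this case $\varphi(A)\le\sqrt{\omega(A)}$, with equality only for $A=T_a^*$. Otherwise $\omega(A)<\min_a\omega(T_a^*)$, and $\varphi(A)<\sqrt{\omega(A)}$.

Summing over the nonzero components of an exact factorization gives $\Gamma\ge\Gamma^\circ$, with equality only if these components are the parts. □

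Assume now that the decomposition is rigid. Let $e$ be the norm of the restriction of $Y-V$ to the support of $V$. If $\rho$ is small and $d(x)\le\rho$, then

$$
f(x)\ge ce^2+z. \tag{9}
$$

**Lemma 6** *There is $\rho\in(0,1)$ such that $d(x)\le\rho$ implies*

$$
\Omega\ge\Gamma^\circ+d(x)-C(e+z). \tag{10}
$$

*If in addition $x\in X_\varepsilon$ and $f(x)\le2\varepsilon(\Gamma^\circ+1)$, then*

$$
f(x)\ge ce^2+2\varepsilon(\Gamma^\circ+d(x))-O(\varepsilon^2). \tag{11}
$$

*Proof* Let $\tau=\sum_{a>K}\|T_a\|\le\rho$. Rigidity gives $d(x)\le C(e+z+\tau)$. The function $\sqrt\omega$ is Lipschitz near each part, and $\omega(T_a)\ge\|T_a\|$. Therefore

$$
\Omega\ge\Gamma^\circ-Cd(x)+\sqrt\tau\ge\Gamma^\circ+d(x)-C(e+z)-C\tau+\sqrt\tau .
$$

For small $\rho$ we have $C\tau\le\sqrt\tau$, which gives (10).

Next combine (9), Lemma 3 and (10). Since $z\le f(x)=O(\varepsilon)$, we get

$$
f(x)\ge ce^2+2\varepsilon(\Gamma^\circ+d(x))-O(\varepsilon e+\varepsilon^2).
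$$

The term $O(\varepsilon e)$ is at most $ce^2/2+O(\varepsilon^2)$, and (11) follows. □

Choose $\gamma\in(0,\rho/2)$ such that $\mathcal G$ has no element in $(\Gamma^\circ,\Gamma^\circ+\gamma]$, and put

$$
L_\varepsilon=\{x\in S_\varepsilon:\ d(x)\le\rho,\ f(x)\le2\varepsilon(\Gamma^\circ+\gamma)\}.
$$

**Lemma 7** *As $\varepsilon\to0$, $d$ tends to zero uniformly on $L_\varepsilon$. For small $\varepsilon$, components $K+1,\dots,r$ are idle at every point of $L_\varepsilon$.*

*Proof* Let $x_l\in L_{\varepsilon_l}$ with $\varepsilon_l\downarrow0$, and let $T$ be a limit point of $T(x_l)$. By Theorem 2, $T$ is exact, $\Gamma(T)\in\mathcal G$ and $\Gamma(T)\le\Gamma^\circ+\gamma$. The choice of $\gamma$ gives $\Gamma(T)\le\Gamma^\circ$, so $T=T^*$ by (10). This proves the first claim.

Suppose that each $x_l$ has a live component of index greater than $K$. We have $p\to\alpha>0$ and $q\to\beta>0$. By (4), a subsequence of $x_l$ converges to an exact factorization $x^*$ with $T(x^*)=T^*$, in which $w_a$ and $h_a$ vanish for $a>K$. By (S1), there is a smooth curve $x(\varepsilon)\in S_\varepsilon$ tending to $x^*$ on which some component of index greater than $K$ is live.

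Put $v(\varepsilon)=f(x(\varepsilon))$. Then $v\to0$, and (8) gives $dv/d\varepsilon=2\Gamma(x(\varepsilon))\to2\Gamma^\circ$. Hence $v/\varepsilon\to2\Gamma^\circ$. Since $p=\alpha+O(e)$ and $q=\beta+O(e)$, equation (4) also gives

$$
\frac{dv}{d\varepsilon}=\sum_a(\alpha^Tw_a+\beta^Th_a)+O(e).
$$

By (9) and Lemma 3,

$$
v\ge ce^2+\varepsilon\frac{dv}{d\varepsilon}-O(\varepsilon e+\varepsilon^2)\ge\varepsilon\frac{dv}{d\varepsilon}-O(\varepsilon^2).
$$

Thus the derivative of $v/\varepsilon$ is bounded above. Integrating from zero yields $v\le2\varepsilon\Gamma^\circ+O(\varepsilon^2)$, and comparison with (11) gives $e=O(\varepsilon)$.

It follows that every entry of $R$ is at least $-O(\varepsilon)$. For $a>K$ we have $h_a'\to0$, so

$$
(Rh_a)_i=\varepsilon p_i+(Rh_a')_i\ge\varepsilon/2-o(\varepsilon)>0\quad\text{for all }i.
$$

Hence $w_a'=0$ by (3), and similarly $h_a'=0$. This contradicts the choice of the curve. □

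Let $x^0$ be as in the first statement of Theorem 3. The function $f$ is convex in each of $W$ and $H$. By Proposition 1, the polygonal path through the successive half-steps therefore lies in $\{x\in X_\varepsilon:f(x)\le2\varepsilon(\Gamma^\circ+\gamma)\}$. By (11), this set has no point with $d(x)=\rho$. The path thus stays in $\{d<\rho\}$, and all limit points belong to $L_\varepsilon$. Lemmas 7 and 4 give the first statement.

If the decomposition is dominant, Theorem 2 and Lemma 5 show that every optimal solution belongs to $L_\varepsilon$ after its components are reordered. Lemma 7 gives the second statement. This proves Theorem 3.

### 4.3 Proof of Theorem 4

Let $x\in S_\varepsilon$ satisfy $f(x)\le\eta$. The matrices $V$ and $V^\circ$ have the same zeros, and $R=1$ on them. By taking $\eta$ and $\varepsilon_0$ small, we can make $Y$ as close to $V^\circ$ as we wish. In particular, we can ensure $|R_{ij}|\le\kappa$ on the support of $V^\circ$ for any prescribed $\kappa>0$.

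For small $\kappa$, the entries of $p$ and $q$ are bounded and at least $1/2$. By (4) and $\sum_a\mu_a^2=p^TYq$, the matrices $W$ and $H$ are then bounded by a constant independent of $\kappa$. Also,

$$
\nu_a:=p^Tw_a'=q^Th_a'=\mu_a-\varepsilon\mathbf 1^TR\mathbf 1, \tag{12}
$$

so $w_a'=0$ if and only if $h_a'=0$.

For $j\in J_\ell$, put $\lambda_j=(v_\ell)_j$. Let $y_j$ and $g_j$ be the $j$-th columns of $Y$ and $H'$, respectively, divided by $\lambda_j$. Then $Wg_j=y_j+O(\varepsilon)$.

**Lemma 8** *If $j,k\in J_\ell$, then $R_{ij}-R_{ik}=O(\varepsilon)$ for all $i$, and*

$$
(R^Tw_b)_j\,H'_{bk}=O(\varepsilon^2)\quad\text{for all }b. \tag{13}
$$

*Proof* Let $D$ be the difference of columns $j$ and $k$ of $R$. It vanishes outside the support of $u_\ell$. Let $\Delta$ be the restriction of $y_j-y_k$ to this support. There we have

$$
D_i=\frac{(u_\ell)_i\,\Delta_i}{(y_j)_i(y_k)_i}+O(\varepsilon).
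$$

Consequently,

$$
D^TW(g_j-g_k)\ge c\|\Delta\|^2-O(\varepsilon\|\Delta\|+\varepsilon^2)\ge\frac c2\|\Delta\|^2-O(\varepsilon^2).
$$

On the other hand, (3) gives

$$
D^TW(g_j-g_k)=-\sum_b\big\{(R^Tw_b)_j(g_k)_b+(R^Tw_b)_k(g_j)_b\big\},
$$

and every product in the sum is nonnegative. Hence $\|\Delta\|^2$ and each of these products are $O(\varepsilon^2)$. □

**Lemma 9** *We have $Y=V^\circ+O(\varepsilon)$. Every live component satisfies $\|h_a'\|_1\ge c$.*

*Proof* Fix $\ell$, $i_0\in I_\ell$ and $j_0\in J_\ell$. Some $a$ satisfies $W_{i_0a}H_{aj_0}\ge Y_{i_0j_0}/r$. Both factors are then at least a constant $c$ independent of $\kappa$. For $j\notin J_\ell$ we have $R_{i_0j}=1$, and so

$$
(R^Tw_a)_j\ge c-O(\kappa)>0
$$

once $\kappa$ is fixed small enough. Thus $h_a'$ is supported in $J_\ell$.

By Lemma 8, for all $i$ and all $j\in J_\ell$,

$$
0\le(Rh_a)_i=R_{ij}\|h_a'\|_1+O(\varepsilon).
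$$

Since $\ell$ is arbitrary, every entry of $R$ is at least $-O(\varepsilon)$. The numbers $Y_{ij}-V_{ij}=R_{ij}Y_{ij}$ are therefore at least $-O(\varepsilon)$. By (4), their sum is $\varepsilon\Gamma=O(\varepsilon)$. Hence each of them is $O(\varepsilon)$.

If a component $a$ is live, then $W_{ia}>\varepsilon$ for some $i$, and

$$
0=(Rh_a)_i=\varepsilon p_i+(Rh_a')_i\ge\varepsilon/2-O(\varepsilon)\|h_a'\|_1 .
$$

This gives the second claim. □

Lemmas 9 and 4, together with (4), prove the first statement of Theorem 4. Lemma 9 also shows that $R=O(\varepsilon)$ on the support of $V^\circ$, so that

$$
\mu_a^2=\omega(T_a)+O(\varepsilon).
$$

Fix a large constant $C_1>1$, and call $a$ a *member of group $\ell$* if $W_{ia}\ge C_1\varepsilon$ for some $i\in I_\ell$. Such a component is live. For $j\notin J_\ell$ it satisfies $(R^Tw_a)_j\ge C_1\varepsilon-O(\varepsilon)>0$, so $h_a'$ is supported in $J_\ell$. In particular, the groups are disjoint.

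Components outside group $\ell$ contribute $O(\varepsilon)$ to the rows in $I_\ell$. Hence the number $N_\ell$ of members is positive, and

$$
\sum_{a\in\text{group }\ell}\mu_a^2\ge\pi-O(\varepsilon). \tag{14}
$$

**Lemma 10** *The weights of members of the same group differ by $O(\varepsilon)$. If $N_\ell\,\sigma<\pi$ for all $\ell$, every live component belongs to a group.*

*Proof* Let $b$ be live. By Lemma 9, there are $\ell$ and $k\in J_\ell$ with $H'_{bk}\ge c$. By (13), $(R^Tw_b)_j=O(\varepsilon^2)$ for all $j\in J_\ell$. For any member $a$ of group $\ell$, equation (5) now gives

$$
\varepsilon(\mu_a-\mu_b)\le w_b^TRh_a'=O(\varepsilon^2). \tag{15}
$$

If $b$ belongs to a group, this group is $\ell$, and $a$ and $b$ can be exchanged. This proves the first claim.

Suppose that $b$ belongs to no group. By (14) and (15), $N_\ell\mu_b^2\ge\pi-O(\varepsilon)$. For a large constant $C$, let

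$$
I=\{i:W_{ib}>C\sqrt\varepsilon\},\qquad J=\{j:H_{bj}>C\sqrt\varepsilon\}.
$$

The set $I$ contains no private row. The submatrix $I\times J$ of $V^\circ$ has no zero, since $Y=O(\varepsilon)$ on the zeros. We have $T_b\le V^\circ+O(\varepsilon)$ on $I\times J$ and $T_b=O(\sqrt\varepsilon)$ elsewhere. Thus $\mu_b^2\le\sigma+O(\sqrt\varepsilon)$.

It follows that $N_\ell\sigma\ge\pi-O(\sqrt\varepsilon)$. Since $N_\ell$ takes only finitely many values, this contradicts $N_\ell\sigma<\pi$ for small $\varepsilon$. □

Suppose that every live component belongs to a group. The members of group $\ell$ are $O(\varepsilon)$ outside the columns $J_\ell$, and all other components are $O(\varepsilon)$ on these columns. By Lemma 9, the group sums to $u_\ell v_\ell^T+O(\varepsilon)$. By Lemma 10, each member has mass $\omega_\ell/N_\ell+O(\varepsilon)$. Lemma 3 then gives (6).

If some live component belongs to no group, then $N_\ell\le r-K$ for all $\ell$. Lemma 10 excludes this when $(r-K)\sigma<\pi$, which proves the third statement.

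If $N_\ell=1$ for all $\ell$, Lemma 10 applies because $\sigma<\pi$, and we obtain alternative (a). The remaining case is settled by the following lemma.

**Lemma 11** *If a group has two members, alternative (b) holds.*

*Proof* Let $a\ne b$ be members of group $\ell$, and let $0<t\le1$. We perturb $x$ in two steps. In both, $R$, $p$ and $q$ denote their values at $x$.

The first step makes the supports of $h_a'$ and $h_b'$ equal. Put

$$
\bar g=\frac{\sum_{j\in J_\ell}q_j\lambda_jg_j}{\sum_{j\in J_\ell}q_j\lambda_j}.
$$

For $j\in J_\ell$, replace column $j$ of $H'$ with $\lambda_j\{(1-t)g_j+t\bar g\}$, and call the result $\tilde H$. Then $\tilde H\ge0$ and $\tilde Hq=H'q$. Rows $a$ and $b$ of $\tilde H$ vanish outside $J_\ell$, and by Lemma 9 they are at least $ct$ on $J_\ell$.

Since $Wg_j=u_\ell+O(\varepsilon)$ for all $j\in J_\ell$, the product changes by a matrix $\Delta_1=O(\varepsilon t)$. By (3) and (13),

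$$
\langle R,\Delta_1\rangle=t\sum_{j\in J_\ell}\lambda_j(R^TW\bar g)_j=O(\varepsilon^2t).
$$

The second step moves mass from $b$ to $a$. Let $U=(w_a',w_b')$, let $G$ consist of rows $a$ and $b$ of $\tilde H$, and replace $(U,G)$ with $(UA,A^{-1}G)$, where

$$
A=\begin{pmatrix}1-\tau&0\\2\tau&1-\tau\end{pmatrix},\qquad
A^{-1}=\frac1{(1-\tau)^2}\begin{pmatrix}1-\tau&0\\-2\tau&1-\tau\end{pmatrix}.
$$

If $\tau=c_1t$ with a sufficiently small constant $c_1$, both new matrices are nonnegative. After adding $\varepsilon$ back to all entries, we obtain a point of $X_\varepsilon$ at distance $O(t)$ from $x$.

The product $UG$ is unchanged. Hence this step changes $Y$ by

$$
\Delta_2=\varepsilon U(A-I)\mathbf 1\mathbf 1^T+\varepsilon\mathbf 1\mathbf 1^T(A^{-1}-I)G=O(\varepsilon t).
$$

By (12), $U^Tp=Gq=(\nu_a,\nu_b)^T$. Lemmas 9 and 10 give $\nu_a\ge c$ and $\nu_b=\nu_a+O(\varepsilon)$. Therefore

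$$
\langle R,\Delta_2\rangle=\varepsilon\nu_a(\mathbf 1^TA\mathbf 1+\mathbf 1^TA^{-1}\mathbf 1-4)+O(\varepsilon^2t)
=-\frac{2\varepsilon\nu_a\tau^2}{(1-\tau)^2}+O(\varepsilon^2t).
$$

The second derivatives of $F_{\rm D}$ are bounded near $V^\circ$. The total change of $f$ is thus

$$
\langle R,\Delta_1+\Delta_2\rangle+O(\varepsilon^2t^2)\le-c\varepsilon t^2+O(\varepsilon^2t).
$$

For $t\ge C\varepsilon$ with $C$ large, this is at most $-c\varepsilon t^2/2$. □

This completes the proof of Theorem 4.

## 5 Conclusion

We have shown that the lower bound in the modified multiplicative updates is a regularizer. It selects among the optimal factorizations by a Rényi entropy, and its effect on the factors persists as $\varepsilon\to0$. For sparse data and the I-divergence, it removes superfluous components exactly. Under the conditions of Theorems 3 and 4, it makes both the parts and their number identifiable when the inner dimension is overestimated.

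A related caution concerns the practice of replacing the entries equal to $\varepsilon$ with zero. The $O(\varepsilon)$ error estimate quoted for this step in [16] cannot hold with a constant that depends only on $V$ and $r$. For $\varepsilon\le1/3$, consider

$$
V=\begin{pmatrix}0&1\\1&3\end{pmatrix},\quad
W=\begin{pmatrix}\varepsilon&\varepsilon\\s&\varepsilon^{-1}-s\end{pmatrix},\quad
H=\begin{pmatrix}\varepsilon&\varepsilon^{-1}-s\\\varepsilon&s\end{pmatrix},
$$

where $s\in[\varepsilon,2\varepsilon]$ solves $2s(\varepsilon^{-1}-s)=3$. The product matches the positive entries of $V$, and its remaining entry has the least possible value $2\varepsilon^2$. Hence in every optimal solution with $r=2$, the first row of $W$ and the first column of $H$ equal $\varepsilon$. Rounding them to zero makes $F_{\rm E}\ge2$ and $F_{\rm D}=\infty$.

Three limitations remain. First, Theorem 2 selects nothing when $\Gamma$ vanishes on $\mathcal M$, as it does for exact factorizations in the Euclidean distance. Second, we have not proved that almost every initial solution avoids the ties of Theorem 4(2b). Third, we give no bound on the number of iterations. We expect the selection to take at least of the order of $1/\varepsilon$ iterations, so that it would be visible for moderate $\varepsilon$ but not at machine precision. Theorem 4 suggests choosing $\varepsilon$ near the relative noise level when the selection is wanted.
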